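# Almost sure strong convergence of single-sample Bregman projection methods for variational inequalities in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Wu, Xie and Li proved that a subgradient extragradient method converges strongly to the Bregman projection of its anchor onto the solution set of a variational inequality. They assume a reflexive space, a smooth strongly convex kernel, and exact values of a Lipschitz pseudomonotone operator whose norm is weakly sequentially lower semicontinuous. We reach the same limit almost surely, by a different iteration, from one noisy operator value and one projection per step. The noise must be unbiased with a controlled moment of some order $q>1$, and it need not decay. Lipschitz continuity is replaced by a growth bound. A second method, with two projections, works in any Banach space and with any lower semicontinuous strongly convex kernel that is finite at some solution and on a dense part of the feasible set. It covers the entropy on $L^1$. For $q=1$ no method has this convergence property.

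**Keywords** Banach space · Bregman projection · Strong convergence · Stochastic approximation · Variational inequality

**Mathematics Subject Classification** 47J20 · 47J25 · 62L20 · 65K15

## 1 Introduction

Let $\mathcal C$ be a nonempty closed convex subset of a real Banach space $\mathscr B$, and let $\mathscr F:\mathcal C\to\mathscr B^*$. We consider the variational inequality problem (**VIP**): find $x\in\mathcal C$ with
$$\langle \mathscr Fx,y-x\rangle\ge0\quad\forall y\in\mathcal C. \tag{1}$$
Its solution set is denoted by $\mathcal S$.

The extragradient method of Korpelevich (1976) uses two values of $\mathscr F$ and two projections onto $\mathcal C$ per step. Censor et al. (2011) replaced the second projection by one onto a half-space $T_i$, and Kraikaew and Saejung (2014) obtained strong convergence by adding a Halpern step. Wu et al. (2023) studied the following Bregman version, in which $x_i$ is an inertial modification of $w_i$:
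$$\begin{cases}t_i=Proj^f_{\mathcal C}\big(\nabla f^*(\nabla f(x_i)-\tau\mathscr Fx_i)\big),\\ s_i=Proj^f_{T_i}\big(\nabla f^*(\nabla f(x_i)-\xi\mathscr Ft_i)\big),\\ w_{i+1}=\nabla f^*\big(\alpha_i\nabla f(w_1)+(1-\alpha_i)\nabla f(s_i)\big).\end{cases}\tag{WXL}$$
Their Theorem 1 gives $w_i\to Proj^f_{\mathcal S}(w_1)$ for suitable parameters. It assumes that $\mathscr B$ is reflexive, that $\mathcal S\neq\emptyset$, and that $f:\mathscr B\to\mathbb R$ is a strongly convex Legendre function, bounded and uniformly Fréchet differentiable on bounded sets. The operator is pseudomonotone and Lipschitz on $\mathscr B$ and satisfies
$$\{x_n\}\subset\mathcal C,\ x_n\rightharpoonup x\ \Longrightarrow\ \|\mathscr Fx\|\le\liminf_n\|\mathscr Fx_n\|. \tag{2}$$
Non-Lipschitz operators have been treated in Hilbert spaces by line searches and adaptive steps; see Kanzow and Shehu (2018) and Wang et al. (2025).

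All these results use exact values of $\mathscr F$. When $\mathscr F$ is an expectation, only samples are available, and constant steps as in (WXL) do not damp the sampling error. The closest stochastic results are finite-dimensional. Juditsky et al. (2011) and Chakraborty et al. (2026) bound expected gaps or residuals. Almost sure convergence of the iterates is known in the following cases:

- monotone Lipschitz operators, by Tikhonov regularization (Koshal et al. 2013);
- strengthened forms of pseudomonotonicity (Kannan and Shanbhag 2019);
- pseudomonotone Lipschitz operators with growing batches of samples (Iusem et al. 2017; Boţ et al. 2021);
- unconstrained variationally stable Lipschitz problems, using two different step sizes (Hsieh et al. 2020);
- weak Minty problems, when the oracle is Lipschitz in mean and the same sample can be evaluated at two points (Pethick et al. 2023).

We show that the conclusion of Wu et al. can be obtained under persistent noise without these restrictions. The contributions are as follows.

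- Under assumptions weaker than theirs, Algorithm 1 converges strongly to $Proj^f_{\mathcal S}(w_1)$ with probability one (Theorem 1). A step uses one unbiased sample and one projection. The samples need a conditional moment of order $q>1$ with a known order of growth. No Lipschitz condition is imposed on the operator or on the samples.
- Algorithm 2 uses one sample and two projections. It also dispenses with reflexivity, and $f$ need not be smooth or finite everywhere (Theorem 2). It therefore covers the entropy, which Wu et al. use in an experiment although their theorem excludes it.
- For each algorithm, one predetermined parameter schedule works for all $q>1$. The condition $q>1$ cannot be relaxed to $q=1$ for any method (Example 2).

To our knowledge, these are the first almost sure strong convergence theorems for this class of problems in infinite dimensions with one sample per step. The price is that the step sizes tend to zero. We prove no rate of convergence.

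Several ingredients come from earlier work. Algorithm 1 couples the iterate to its running average. Such couplings occur in golden ratio methods (Malitsky 2020; Tam and Uteda 2022). They also occur, with noise and in finite dimensions, in dissipative saddle dynamics (Zheng et al. 2022) and second-order mirror descent (Gao and Pavel 2024). Algorithm 2 uses dual averaging (Nesterov 2009) and the Fenchel coupling (Mertikopoulos and Zhou 2019). Its auxiliary sequence, which selects a small displacement, is related in spirit to Cutkosky et al. (2023).

The main new step is to show that the Lyapunov functions decrease fast enough whenever the iterate is closer to the anchor than every solution by a fixed margin. This is done with finitely many test points (Lemma 6), so only scalar martingales have to be controlled.

## 2 Preliminaries

A function $f:\mathscr B\to(-\infty,+\infty]$ is *$\beta$-strongly convex*, where $\beta>0$, if
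$$f(ax+(1-a)y)\le af(x)+(1-a)f(y)-\tfrac\beta2a(1-a)\|x-y\|^2$$
for all $x,y\in\mathscr B$ and $a\in(0,1)$. The operator $\mathscr F$ is *pseudomonotone* if $\langle\mathscr Fx,y-x\rangle\ge0$ implies $\langle\mathscr Fy,y-x\rangle\ge0$. It is *hemicontinuous* if its restriction to each segment is weak\* continuous.

**Lemma 1** *Let $\psi$ be proper, lower semicontinuous, bounded below and $\beta$-strongly convex. Then $\psi$ has a unique minimizer $x$, and $\psi(y)\ge\psi(x)+\frac\beta2\|y-x\|^2$ for all $y$.*

*Proof* The definition with $a=\frac12$ shows that minimizing sequences are Cauchy, so a minimizer $x$ exists. Insert $\psi(x)\le\psi(ax+(1-a)y)$ into the definition, divide by $1-a$ and let $a\uparrow1$. □

Let $f$ be proper, lower semicontinuous and $\beta$-strongly convex, with $\mathcal C_f:=\mathcal C\cap\operatorname{dom}f\ne\emptyset$. Fix an anchor $u$ and a subgradient $u^*\in\partial f(u)$, and put
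$$\varphi(x):=f(x)-f(u)-\langle u^*,x-u\rangle\ \ge\ \tfrac\beta2\|x-u\|^2 .$$
If $K$ is closed, convex and meets $\operatorname{dom}f$, then $Proj^f_K(u)$ denotes the minimizer of $\varphi$ on $K$.

For $A\in\mathscr B^*$ let $Q(A)$ be the minimizer of $\varphi-\langle A,\cdot\rangle$ on $\mathcal C$. For $y\in\mathcal C_f$ define
$$\Phi(y,A):=\varphi(y)-\langle A,y\rangle-\min_{x\in\mathcal C}\{\varphi(x)-\langle A,x\rangle\}\ \ge\ \tfrac\beta2\|y-Q(A)\|^2. \tag{3}$$
Adding (3) for $(Q(A'),A)$ and for $(Q(A),A')$ shows that $Q$ is $1/\beta$-Lipschitz.

Suppose now that $f$ is also real-valued and Fréchet differentiable. Then $\nabla f$ is continuous. The case $\mathcal C=\mathscr B$ above shows that it is a bijection whose inverse $\nabla f^*$ is $1/\beta$-Lipschitz. The Bregman distance $\mathcal D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$ satisfies $\mathcal D_f(y,x)\ge\frac\beta2\|y-x\|^2$ and
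$$f(y)-f(x)-\langle\nabla f(v),y-x\rangle=\mathcal D_f(y,v)-\mathcal D_f(x,v). \tag{4}$$
In this case $\varphi=\mathcal D_f(\cdot,u)$ and $Q(A)=Proj^f_{\mathcal C}(\nabla f^*(\nabla f(u)+A))$.

The first part of the next lemma is a standard variant of a lemma of Xu (2002).

**Lemma 2** *Let $a_i\in(0,1]$, $a_i\to0$ and $\sum a_i=\infty$. Let the real series $\sum e_i$ converge.*

1. *If real sequences satisfy $v_{i+1}\le(1-a_i)v_i+a_ib_i+e_i$ for large $i$, then $\limsup v_i\le\limsup b_i$.*
2. *If $E_i\ge0$, $b\ge0$ and $E_{i+1}\le(1-a_i)E_i+a_ib+(1+E_i)e_i$ for large $i$, then $\limsup E_i\le b$.*

*Proof* 1. Put $r_i=\sum_{j\ge i}e_j$, so that $r_i\to0$, and let $v_i'=v_i+r_i$. Then $v'_{i+1}\le(1-a_i)v_i'+a_i(b_i+r_i)$. For $b>\limsup b_i$ we eventually have $(v'_{i+1}-b)^+\le(1-a_i)(v_i'-b)^+$. Hence $(v_i'-b)^+\to0$.

2. Put $v_i=\log(1+E_i)\ge0$ and $\chi(v)=(1+b)e^{-v}-1$. Concavity of the logarithm gives
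$$v_{i+1}\le v_i+a_i\chi(v_i)+e_i.$$
Fix $\ell>\log(1+b)$. Then $\chi\le\chi(\ell)<0$ on $[\ell,\infty)$, and $\chi\le b$ on $[0,\infty)$. So $v_i<\ell$ infinitely often, since otherwise $v_i\to-\infty$. For large $n$, let $m$ be the last index before $n$ with $v_m<\ell$. Then $v_n\le\ell+a_mb+\sum_{j=m}^{n-1}e_j$, and $m\to\infty$ as $n\to\infty$. Thus $\limsup v_n\le\ell$. □

**Lemma 3** (Chow; see Hall and Heyde 1980, Theorem 2.17) *If $1<q\le2$ and $\{m_i\}$ is a real martingale difference sequence with $\sum\mathbb E|m_i|^q<\infty$, then $\sum m_i$ converges almost surely.*

## 3 Main results

We work under the following assumptions.

**(C1)** The function $f:\mathscr B\to(-\infty,+\infty]$ is proper, lower semicontinuous and $\beta$-strongly convex, $u^*\in\partial f(u)$, and $\mathcal C_f$ is dense in $\mathcal C$.

**(C2)** The operator $\mathscr F:\mathcal C\to\mathscr B^*$ is hemicontinuous, $\mathcal S\cap\operatorname{dom}f\neq\emptyset$, and one of the following holds:

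- (a) for every $y\in\mathcal C$ and every bounded sequence $\{x_n\}\subset\mathcal C$,
$$\limsup_n\langle\mathscr Fx_n,x_n-y\rangle\le0\ \Longrightarrow\ \limsup_n\langle\mathscr Fy,x_n-y\rangle\le0;$$
- (b) $\dim\mathscr B<\infty$, $\mathscr F$ is continuous, and $\langle\mathscr Fy,y-x\rangle\ge0$ for all $y\in\mathcal C$ and $x\in\mathcal S$.

**(C3)** A continuous function $\nu:\mathcal C\to[1,\infty)$, bounded on bounded sets, is known such that $G:=\mathscr F/\nu$ satisfies $\|Gx\|\le M$ on $\mathcal C$ for some $M$. At step $i$ we receive a sample of $\mathscr F$ at the query point $t_i$ and divide it by $\nu(t_i)$. The result $g_i$ is a strongly measurable random element of $\mathscr B^*$. For some $q\in(1,2]$,
$$\mathbb E[g_i\mid\Sigma_i]=Gt_i,\qquad\mathbb E[\|g_i\|^q\mid\Sigma_i]\le M^q,$$
where $\Sigma_i$ is generated by $g_1,\dots,g_{i-1}$.

The constants $\beta$ and $M$ need not be known. Lemma 4 below shows that the hypotheses of Wu et al. imply (C1)–(C3).

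In both cases of (C2),
$$\mathcal S=\{x\in\mathcal C:\langle\mathscr Fy,y-x\rangle\ge0\ \ \forall y\in\mathcal C\}. \tag{5}$$
The inclusion $\subset$ is assumed in (b), and follows from (a) applied to constant sequences. The reverse inclusion is Minty's argument: replace $y$ by $x+a(y-x)$, divide by $a$ and let $a\downarrow0$. So $\mathcal S$ is closed and convex, and we may define
$$p:=Proj^f_{\mathcal S}(u).$$

The first method needs one more assumption.

**(C4)** The function $f$ is real-valued and Fréchet differentiable, and $\nabla f$ is bounded on bounded sets.

---

**Algorithm 1**

**Initialization:** Let $w_1=u$ and $t_1\in\mathcal C$. Choose deterministic numbers $0<\alpha_i\le\gamma_i\le\tau_i\le\frac12$ with
$$\sum\alpha_i=\infty,\qquad\sum\tau_i^q<\infty,\qquad\alpha_i/\gamma_i\to0,\qquad\gamma_i/\tau_i\downarrow0 .$$

**Step 1.** Obtain $g_i$ at $t_i$ and compute
$$t_{i+1}=Proj^f_{\mathcal C}\Big(\nabla f^*\big((1-\gamma_i)\nabla f(t_i)+\gamma_i\nabla f(w_i)-\tau_ig_i\big)\Big).$$

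**Step 2.** Compute
$$w_{i+1}=\nabla f^*\big(2\alpha_i\nabla f(u)+(\gamma_i-\alpha_i)\nabla f(t_i)+(1-\gamma_i-\alpha_i)\nabla f(w_i)\big).$$

---

The second method does not need (C4). It feeds the same sample to two anchored sequences with different step sizes $\xi_i$ and $\tau_i$.

---

**Algorithm 2**

**Initialization:** Let $W_1=Z_1=0\in\mathscr B^*$. Choose deterministic $\alpha_i,\gamma_i,\delta_i\in(0,\frac12]$ and $\xi_i,\tau_i>0$, and put
$$\lambda_i=\frac{\tau_i}{\gamma_i},\qquad\kappa_i=\frac{\xi_i\delta_i}{(1-\delta_i)\tau_i}.$$
Require that $\sum\alpha_i=\infty$, $\sum\gamma_i^q<\infty$ and $\lambda_{i-1}/\lambda_i=1+o(\gamma_i)$, that $\kappa_i$ and $\alpha_i/\xi_i$ be nonincreasing, and that
$$\frac{\xi_i}{\gamma_i}\to0,\qquad\delta_i\lambda_i\to0,\qquad\frac{\alpha_i}{\xi_i\delta_i}\to0,\qquad\frac{\xi_i\delta_i}{\alpha_i\lambda_i}\to0. \tag{6}$$

**Step 1.** Compute $w_i=Q(W_i)$, $z_i=Q(Z_i)$ and $t_i=(1-\delta_i)w_i+\delta_iz_i$.

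**Step 2.** Obtain $g_i$ at $t_i$ and set
$$W_{i+1}=(1-\alpha_i)W_i-\xi_ig_i,\qquad Z_{i+1}=(1-\gamma_i)Z_i-\tau_ig_i .$$

---

**Remark 1** Write $n=i+i_0$ and $\ell=\log n$, where $i_0$ is a sufficiently large absolute constant. The following schedules are admissible.

| | $\alpha_i$ | $\gamma_i$ | $\tau_i$ | $\xi_i$ | $\delta_i$ |
|---|---|---|---|---|---|
| Algorithm 1, $q=2$ | $1/n$ | $n^{-5/6}$ | $n^{-2/3}$ | – | – |
| Algorithm 1, all $q>1$ | $1/n$ | $\ell/n$ | $\ell^2/n$ | – | – |
| Algorithm 2, $q=2$ | $1/n$ | $n^{-5/8}$ | $n^{-1/2}$ | $n^{-3/4}$ | $n^{-1/6}$ |
| Algorithm 2, all $q>1$ | $1/n$ | $\ell^5/n$ | $\ell^7/n$ | $\ell^4/n$ | $\ell^{-3}$ |

In both algorithms $t_i\in\mathcal C_f$. The iterates with index $i$ are continuous functions of $g_1,\dots,g_{i-1}$, so they are strongly $\Sigma_i$-measurable.

**Lemma 4** *Condition (C2)(a) holds if $\mathscr F$ is monotone. It also holds if $\mathscr B$ is reflexive and $\mathscr F$ is continuous and pseudomonotone on $\mathscr B$ and satisfies (2). In particular, the hypotheses of Wu et al. (2023, Theorem 1) imply (C1)–(C4), with $\nu(x)=1+\|x\|$ and $g_i=Gt_i$.*

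*Proof* The monotone case is immediate. For the second case we use the standard perturbation argument, as in Wu et al. (2023, Lemma 14).

If (a) fails, then after passing to a subsequence we have $x_n\rightharpoonup x$, $\limsup\langle\mathscr Fx_n,x_n-y\rangle\le0$ and $\langle\mathscr Fy,x-y\rangle>0$. Pseudomonotonicity forces $\mathscr Fx\ne0$. By (2) there are $c>0$ and unit vectors $v_n$ with $\langle\mathscr Fx_n,v_n\rangle\ge c$ for large $n$. Put
$$y_n=y+c^{-1}\langle\mathscr Fx_n,x_n-y\rangle^+\,v_n.$$
Then $y_n\to y$ and $\langle\mathscr Fx_n,y_n-x_n\rangle\ge0$. Hence $\langle\mathscr Fy_n,y_n-x_n\rangle\ge0$. In the limit $\langle\mathscr Fy,y-x\rangle\ge0$, a contradiction.

For the last assertion, a Lipschitz operator has linear growth, and a convex function that is bounded on bounded sets has a gradient that is bounded on bounded sets. □

From now on (C1)–(C3) are assumed. Put
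$$\zeta_i=g_i-Gt_i,\qquad\eta_i=\|g_i\|-\mathbb E[\|g_i\|\mid\Sigma_i],$$
so that $\|g_i\|\le M+\eta_i$.

**Lemma 5** *Let $c_i\ge0$ be deterministic with $\sum c_i^q<\infty$, and let $v_i\in\mathscr B$ be strongly $\Sigma_i$-measurable. Then $\sum c_i^2\|g_i\|^2$ and $\sum c_i\eta_i$ converge almost surely. The series $\sum c_i\langle\zeta_i,v_i\rangle$ converges almost surely on the event $\{\sup_i\|v_i\|<\infty\}$.*

*Proof* The series $\sum(c_i\|g_i\|)^q$ has finite expectation and $q\le2$, which gives the first assertion. Both $\mathbb E|\eta_i|^q$ and $\mathbb E\|\zeta_i\|^q$ are at most $(2M)^q$. Apply Lemma 3 to $c_i\eta_i$ and, for each $k\in\mathbb N$, to $c_i\langle\zeta_i,v_i\rangle\mathbf 1_{\{\|v_i\|\le k\}}$. □

For $\varepsilon>0$ define
$$K_\varepsilon:=\{w\in\mathscr B:\varphi(w)\le\varphi(p)-\varepsilon\}.$$
This set is bounded, closed, convex and disjoint from $\mathcal S$. The next lemma replaces the usual argument with weak cluster points.

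**Lemma 6** *For each $\varepsilon>0$ there are a finite set $Y\subset\mathcal C_f$ and constants $\sigma,\Gamma>0$ with the following property. For every $w\in K_\varepsilon$ there is $y\in Y$ such that*
$$\langle Gt,t-y\rangle\ge\sigma-\Gamma\min\{\|t-w\|,\|t-w\|^2\}\quad\forall t\in\mathcal C_f. \tag{7}$$

*Proof* We may assume $K_\varepsilon\neq\emptyset$. By (5),
$$\langle Gt,t-y\rangle\ge\langle Gt,p-y\rangle\ge-M\|p-y\|.$$
It therefore suffices to find $Y$, $\sigma$ and $\rho\in(0,1]$ such that each $w\in K_\varepsilon$ has some $y\in Y$ with
$$\langle Gt,t-y\rangle\ge\sigma\quad\text{whenever }t\in\mathcal C_f,\ \|t-w\|\le\rho. \tag{8}$$
Indeed, (7) then holds with $\Gamma=\rho^{-2}(\sigma+M\max_{y\in Y}\|p-y\|)$. Since $\nu$ is bounded on bounded sets, we may prove (8) with $\mathscr F$ in place of $G$.

*Case (C2)(a).* For nonempty finite $Y\subset\mathcal C_f$ and $d>0$, let
$$N(Y,d)=\{w\in K_\varepsilon:\ \operatorname{dist}(w,\mathcal C)\le d,\ \ \langle\mathscr Fy,w-y\rangle\le d\ \ \forall y\in Y\}.$$
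These closed convex sets are directed by reverse inclusion. We claim that one of them is empty.

Otherwise, let $x_N$ minimize $\varphi$ on $N$. For $N'\subset N$, Lemma 1 gives
$$\tfrac\beta2\|x_{N'}-x_N\|^2\le\varphi(x_{N'})-\varphi(x_N).$$
The values $\varphi(x_N)$ increase and are bounded by $\varphi(p)$, so $(x_N)$ is a Cauchy net. Its limit $x$ lies in every $N$. Hence $x\in K_\varepsilon\cap\mathcal C_f$ and $\langle\mathscr Fy,y-x\rangle\ge0$ for all $y\in\mathcal C_f$. Minty's argument on the convex set $\mathcal C_f$ gives $\langle\mathscr Fx,y-x\rangle\ge0$ for $y\in\mathcal C_f$, and by density for $y\in\mathcal C$. Thus $x\in\mathcal S\cap K_\varepsilon$, which is impossible.

Fix $Y$ and $d$ with $N(Y,d)=\emptyset$. Choose $0<\rho\le\min\{1,d\}$ with $\rho\|\mathscr Fy\|\le d/2$ for all $y\in Y$. Let $w\in K_\varepsilon$. If $\operatorname{dist}(w,\mathcal C)>d$, then (8) is vacuous. Otherwise $\langle\mathscr Fy,w-y\rangle>d$ for some $y\in Y$, and every $t$ in (8) belongs to the bounded set
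$$\{t\in\mathcal C:\ \operatorname{dist}(t,K_\varepsilon)\le1,\ \ \langle\mathscr Fy,t-y\rangle\ge d/2\}.$$
By (C2)(a), $\langle\mathscr Ft,t-y\rangle$ has a positive lower bound on this set. Take the least of these bounds over $y\in Y$.

*Case (C2)(b).* Now $K_\varepsilon$ is compact. If $x\in K_\varepsilon\cap\mathcal C$, then $x\notin\mathcal S$, so by density $\langle\mathscr Fx,x-y_x\rangle>0$ for some $y_x\in\mathcal C_f$. By continuity there are $\sigma_x,\rho_x>0$ such that $\langle\mathscr Ft,t-y_x\rangle\ge\sigma_x$ for all $t\in\mathcal C$ with $\|t-x\|\le2\rho_x$. If $x\in K_\varepsilon\setminus\mathcal C$, the same holds vacuously with $y_x=p$ and small $\rho_x$. A finite subcover of $K_\varepsilon$ by the open balls with centres $x$ and radii $\rho_x$ yields (8). □

We use Lemma 6 only for $\varepsilon\in\{1,\frac12,\frac13,\dots\}$, and the sets $Y$ are deterministic. Lemma 5 will therefore be applied to countably many series. After discarding one null set, we can argue along a fixed sample path, and constants may depend on that path.

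**Lemma 7** *Assume (C4). The iterates of Algorithm 1 satisfy, for all $y\in\mathcal C$,*
$$\begin{aligned}\mathcal D_f(y,t_{i+1})\le{}&(1-\gamma_i)\mathcal D_f(y,t_i)+\gamma_i\mathcal D_f(y,w_i)-\tfrac{\beta\gamma_i}8\|t_i-w_i\|^2\\&-\tau_i\langle g_i,t_i-y\rangle+\tfrac2\beta\tau_i^2\|g_i\|^2,\end{aligned}\tag{9}$$
$$\mathcal D_f(p,w_{i+1})\le(1-\gamma_i-\alpha_i)\mathcal D_f(p,w_i)+(\gamma_i-\alpha_i)\mathcal D_f(p,t_i)+2\alpha_i\big(\varphi(p)-\varphi(w_{i+1})\big). \tag{10}$$

*Proof* Let $X=(1-\gamma_i)\nabla f(t_i)+\gamma_i\nabla f(w_i)-\tau_ig_i$. The point $t_{i+1}$ minimizes $f-\langle X,\cdot\rangle$ on $\mathcal C$, so $\langle X-\nabla f(t_{i+1}),y-t_{i+1}\rangle\le0$. Together with (4), this gives
$$\begin{aligned}\mathcal D_f(y,t_{i+1})&\le f(y)-f(t_{i+1})-\langle X,y-t_{i+1}\rangle\\&=(1-\gamma_i)\big[\mathcal D_f(y,t_i)-\mathcal D_f(t_{i+1},t_i)\big]\\&\quad+\gamma_i\big[\mathcal D_f(y,w_i)-\mathcal D_f(t_{i+1},w_i)\big]-\tau_i\langle g_i,t_{i+1}-y\rangle .\end{aligned}$$
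Put $d=\|t_{i+1}-t_i\|$. Since $\gamma_i\le\frac12$,
$$\begin{aligned}(1-\gamma_i)\mathcal D_f(t_{i+1},t_i)+\gamma_i\mathcal D_f(t_{i+1},w_i)&\ge\tfrac\beta8d^2+\tfrac{\beta\gamma_i}4\big(d^2+\|t_{i+1}-w_i\|^2\big)\\&\ge\tfrac\beta8d^2+\tfrac{\beta\gamma_i}8\|t_i-w_i\|^2 .\end{aligned}$$
The bound $\tau_i\|g_i\|d-\frac\beta8d^2\le\frac2\beta\tau_i^2\|g_i\|^2$ now proves (9).

By (4) and Step 2, $\mathcal D_f(p,w_{i+1})$ is the convex combination of the numbers $\mathcal D_f(p,v)-\mathcal D_f(w_{i+1},v)$, for $v=u,t_i,w_i$, with the weights of Step 2. Dropping $-\mathcal D_f(w_{i+1},t_i)$ and $-\mathcal D_f(w_{i+1},w_i)$ gives (10). □

**Theorem 1** *Assume (C1)–(C4). Almost surely, the sequences $\{w_i\}$ and $\{t_i\}$ of Algorithm 1 converge strongly to $p=Proj^f_{\mathcal S}(w_1)$.*

*Proof* Define $R_1=0$ and $R_{i+1}=(1-\tau_i)R_i+\tau_i\|t_i-w_i\|^2$, and put
$$E_i=\mathcal D_f(p,t_i)+\mathcal D_f(p,w_i)+\frac{\beta\gamma_i}{8\tau_i}R_i .$$
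Add (9) with $y=p$ to (10). We have $\langle Gt_i,t_i-p\rangle\ge0$ by (5), the ratio $\gamma_i/\tau_i$ is nonincreasing, and $\alpha_i\le\tau_i/2$ for large $i$. For large $i$ we therefore obtain
$$E_{i+1}\le(1-\alpha_i)E_i+2\alpha_i\big(\varphi(p)-\varphi(w_{i+1})\big)-\tfrac{\beta\gamma_i}{16}R_i+(1+E_i)e_i, \tag{11}$$
where
$$e_i=\frac{-\tau_i\langle\zeta_i,t_i-p\rangle+\frac2\beta\tau_i^2\|g_i\|^2}{1+E_i}.$$

*Boundedness.* The vectors $(t_i-p)/(1+E_i)$ are $\Sigma_i$-measurable and bounded, so $\sum e_i$ converges by Lemma 5. Since $\varphi\ge0$, Lemma 2(2) gives $\limsup E_i\le2\varphi(p)$. Thus $\{t_i\}$ and $\{w_i\}$ are bounded, and by (C4) so are $\{\nabla f(t_i)\}$ and $\{\nabla f(w_i)\}$. Step 2 and the Lipschitz continuity of $\nabla f^*$ give
$$\|w_{i+1}-w_i\|=O(\gamma_i). \tag{12}$$

*A lower bound for $R_i$.* Fix $\varepsilon$, and take $Y,\sigma,\Gamma$ from Lemma 6. We claim that there is $c>0$ such that, for all large $i$,
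$$w_{i+1}\in K_\varepsilon\ \Longrightarrow\ R_i\ge c. \tag{13}$$
Let $H$ bound $\mathcal D_f(y,t_j)$ and $\mathcal D_f(y,w_j)$ for all $j$ and all $y\in Y$, and put $\Lambda=(H+1)/\sigma$. For large $i$, let $m<i$ be the largest index with $\sum_{j=m}^{i-1}\tau_j\ge\Lambda$. This sum is at most $\Lambda+1$, and $m\to\infty$ as $i\to\infty$ because $\sum\tau_j=\infty$. Hence
$$\sum_{j=m}^i\gamma_j\le(\Lambda+2)\frac{\gamma_m}{\tau_m}\to0.$$
By (12), $\max_{m\le j\le i}\|w_j-w_{i+1}\|\to0$. By Lemma 5,
$$\sum_{j=m}^{i-1}\tau_j^2\|g_j\|^2\to0,\qquad\max_{y\in Y}\Big|\sum_{j=m}^{i-1}\tau_j\langle\zeta_j,t_j-y\rangle\Big|\to0 .$$

Suppose that $w_{i+1}\in K_\varepsilon$, and choose $y\in Y$ for this point as in Lemma 6. Summing (9) over $m\le j<i$ and using (7), we get
$$\begin{aligned}0\le\mathcal D_f(y,t_i)&\le H-\sum_{j=m}^{i-1}\tau_j\langle Gt_j,t_j-y\rangle+o(1)\\&\le H-\sigma\Lambda+\Gamma\sum_{j=m}^{i-1}\tau_j\|t_j-w_{i+1}\|^2+o(1)\\&\le-1+2\Gamma\sum_{j=m}^{i-1}\tau_j\|t_j-w_j\|^2+o(1).\end{aligned}$$
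For large $i$ the last sum is therefore at least $1/(4\Gamma)$. Since $1-\tau_j\ge e^{-2\tau_j}$, the definition of $R_i$ gives $R_i\ge e^{-2(\Lambda+1)}/(4\Gamma)$. This proves (13).

*Convergence.* If $w_{i+1}\notin K_\varepsilon$, then $\varphi(p)-\varphi(w_{i+1})<\varepsilon$. If $w_{i+1}\in K_\varepsilon$ and $i$ is large, then (13) and $\alpha_i/\gamma_i\to0$ give $2\alpha_i\varphi(p)\le\beta\gamma_iR_i/16$. In both cases (11) yields
$$E_{i+1}\le(1-\alpha_i)E_i+2\varepsilon\alpha_i+(1+E_i)e_i .$$
By Lemma 2(2), $\limsup E_i\le2\varepsilon$. Letting $\varepsilon\to0$ gives $E_i\to0$, and hence $w_i\to p$ and $t_i\to p$. □

This proof uses the bound $H$, which need not exist when $f$ is steep at the boundary of its domain. Algorithm 2 avoids the need for it, because $Z_i$ is pulled towards the fixed point $0$ and the two sequences are mixed in the primal space.

**Lemma 8** *Let $A,J\in\mathscr B^*$, $a\in(0,\frac12]$ and $A'=(1-a)A-J$. For $y\in\mathcal C_f$,*
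$$\Phi(y,A')\le(1-a)\Phi(y,A)+a\big(\varphi(y)-\varphi(Q(A'))\big)-\langle J,Q(A)-y\rangle+\tfrac1\beta\|J\|^2 .$$

*Proof* Put $x'=Q(A')$ and $d=\|x'-Q(A)\|$. Then
$$\begin{aligned}\Phi(y,A')&=\varphi(y)-\varphi(x')+\langle A',x'-y\rangle\\&=(1-a)\big[\Phi(y,A)-\Phi(x',A)\big]+a\big(\varphi(y)-\varphi(x')\big)-\langle J,x'-y\rangle .\end{aligned}$$
By (3), $(1-a)\Phi(x',A)\ge\frac\beta4d^2$. Finally, $\|J\|d-\frac\beta4d^2\le\|J\|^2/\beta$. □

We record some consequences of (6). The product of its last two ratios is $1/\lambda_i$, so $\lambda_i\to\infty$ and $\delta_i\to0$. Moreover,
$$\alpha_i=o(\xi_i),\qquad\xi_i=o(\gamma_i),\qquad\kappa_i\gamma_i=o(\alpha_i),\qquad\kappa_i\tau_i^2=o(\gamma_i^2). \tag{14}$$
In particular $\sum\gamma_i=\infty$, and Lemma 5 applies with $c_i=\alpha_i$, $\xi_i$ or $\gamma_i$.

For Algorithm 2 define $P_1=0$ and
$$P_{i+1}=(1-\gamma_i)P_i+\tau_i\langle Gt_i,t_i-p\rangle,\qquad\Psi_i=\Phi(p,Z_i)+P_i .$$
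By (5), $P_i\ge0$.

**Lemma 9** *Fix $\varepsilon>0$ and let $\sigma$ be as in Lemma 6. Almost surely, the iterates of Algorithm 2 satisfy $\Psi_i\ge\sigma\lambda_i/2$ for all large $i$ with $w_{i+1}\in K_\varepsilon$.*

*Proof* For $j<i$ put
$$\omega_{ij}=\frac{\tau_j}{\lambda_{i-1}}\prod_{k=j+1}^{i-1}(1-\gamma_k).$$
For a real sequence $\{c_j\}$, the means $\bar c_i=\sum_{j<i}\omega_{ij}c_j$ satisfy
$$\bar c_{i+1}=(1-a_i)\bar c_i+\gamma_ic_i,\qquad\text{where }1-a_i=(1-\gamma_i)\lambda_{i-1}/\lambda_i .$$
Here $a_i/\gamma_i\to1$. Lemma 2(1), applied to $\pm\bar c_i$, shows that
$$c_j\to c\ \Rightarrow\ \bar c_i\to c,\qquad\quad\sum\gamma_jc_j\text{ converges}\ \Rightarrow\ \bar c_i\to0. \tag{15}$$
In particular $\sum_{j<i}\omega_{ij}\to1$. Unrolling the recursions for $Z_i$ and $P_i$ gives
$$Z_i=-\lambda_{i-1}\sum_{j<i}\omega_{ij}g_j,\qquad P_i=\lambda_{i-1}\sum_{j<i}\omega_{ij}\langle Gt_j,t_j-p\rangle. \tag{16}$$
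From $\|g_j\|\le M+\eta_j$, Lemma 5 and (15), we get $\|Z_i\|=O(\lambda_i)$. Since $Q$ is Lipschitz and $\delta_i\lambda_i\to0$,
$$\delta_i\|z_i\|\to0. \tag{17}$$

Next, $\alpha_i/\xi_i$ is nonincreasing, so $v_i=\alpha_i\|W_i\|/\xi_i$ satisfies
$$v_{i+1}\le(1-\alpha_i)v_i+\alpha_iM+\alpha_i\eta_i.$$
By Lemma 2(1), $v_i\le M+1$ for large $i$. For such $i$,
$$\beta\|w_{i+1}-w_i\|\le\alpha_i\|W_i\|+\xi_i\|g_i\|\le\xi_i(2M+1+\eta_i), \tag{18}$$
and the right side tends to zero.

Put $L_i=\sum_{j<i}\omega_{ij}\|w_j-w_i\|$. For large $i$, the triangle inequality and (18) give
$$L_{i+1}\le(1-a_i)L_i+2\|w_{i+1}-w_i\|\le(1-a_i)L_i+\tfrac2\beta\xi_i(2M+1+\eta_i).$$
As $\xi_i=o(a_i)$ and $\sum\xi_i\eta_i$ converges, Lemma 2(1) gives $L_i\to0$.

Let $b$ bound the norm on $K_\varepsilon$. If $w_{i+1}\in K_\varepsilon$, then
$$\|t_j-w_{i+1}\|\le\|w_j-w_i\|+\|w_i-w_{i+1}\|+\delta_j(\|z_j\|+b).$$
By (15), (17), (18) and $L_i\to0$, along such indices $i$ we have
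$$\sum_{j<i}\omega_{ij}\|t_j-w_{i+1}\|\to0 .$$

For such an $i$, choose $y\in Y$ for the point $w_{i+1}$ as in Lemma 6. Taking $x=y$ in the minimum in (3) gives $\Phi(p,Z_i)\ge\langle Z_i,y-p\rangle-\varphi(y)$. Hence, by (16),
$$\frac{\Psi_i+\varphi(y)}{\lambda_{i-1}}\ge\sum_{j<i}\omega_{ij}\langle Gt_j,t_j-y\rangle+\sum_{j<i}\omega_{ij}\langle\zeta_j,p-y\rangle .$$
The first sum is at least $\sigma-o(1)$ by (7). The second tends to zero by Lemma 5 and (15), uniformly over the finite set $Y$. Since $\lambda_i\to\infty$ and $\lambda_{i-1}/\lambda_i\to1$, the assertion follows. □

**Theorem 2** *Let $\mathscr B$ be any real Banach space and assume (C1)–(C3). Almost surely, the sequences $\{w_i\}$ and $\{t_i\}$ of Algorithm 2 converge strongly to $p=Proj^f_{\mathcal S}(u)$.*

*Proof* Put $V_i=\Phi(p,W_i)$. By (5),
$$-\langle Gt_i,w_i-p\rangle\le\langle Gt_i,t_i-w_i\rangle=\delta_i\langle Gt_i,z_i-w_i\rangle .$$
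Also $t_i-z_i=-(1-\delta_i)(z_i-w_i)$. Two applications of Lemma 8 therefore give
$$\begin{aligned}V_{i+1}\le{}&(1-\alpha_i)V_i+\alpha_i\big(\varphi(p)-\varphi(w_{i+1})\big)+\xi_i\delta_i\langle Gt_i,z_i-w_i\rangle\\&-\xi_i\langle\zeta_i,w_i-p\rangle+\tfrac1\beta\xi_i^2\|g_i\|^2,\\[2pt] \Psi_{i+1}\le{}&(1-\gamma_i)\Psi_i+\gamma_i\varphi(p)-\tau_i(1-\delta_i)\langle Gt_i,z_i-w_i\rangle\\&-\tau_i\langle\zeta_i,z_i-p\rangle+\tfrac1\beta\tau_i^2\|g_i\|^2 .\end{aligned}$$

Let $E_i=V_i+\kappa_i\Psi_i$. Multiply the second inequality by $\kappa_i$ and add it to the first. The terms containing $Gt_i$ cancel, by the definition of $\kappa_i$. Since $\kappa_{i+1}\le\kappa_i$ and eventually $\alpha_i\le\gamma_i/2$, for large $i$ we obtain
$$\begin{aligned}E_{i+1}\le{}&(1-\alpha_i)E_i+\alpha_i\big(\varphi(p)-\varphi(w_{i+1})\big)-\tfrac12\kappa_i\gamma_i\Psi_i\\&+\kappa_i\gamma_i\varphi(p)+(1+E_i)e_i,\end{aligned}\tag{19}$$
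where
$$(1+E_i)e_i=-\big\langle\zeta_i,\ \xi_i(w_i-p)+\kappa_i\tau_i(z_i-p)\big\rangle+\tfrac1\beta(\xi_i^2+\kappa_i\tau_i^2)\|g_i\|^2 .$$
By (3) and (14),
$$\|\xi_i(w_i-p)+\kappa_i\tau_i(z_i-p)\|\le(\xi_i+\sqrt{\kappa_i}\,\tau_i)\sqrt{2E_i/\beta}=O(\gamma_i)(1+E_i),$$
and $\xi_i^2+\kappa_i\tau_i^2=O(\gamma_i^2)$. Since $E_i$ is $\Sigma_i$-measurable, Lemma 5 with $c_i=\gamma_i$ shows that $\sum e_i$ converges.

Fix $\varepsilon$. If $i$ is large and $w_{i+1}\in K_\varepsilon$, then Lemma 9 and (6) give
$$\tfrac12\kappa_i\gamma_i\Psi_i\ge\tfrac\sigma4\kappa_i\tau_i\ge\tfrac\sigma4\xi_i\delta_i\ge\alpha_i\varphi(p).$$
If $w_{i+1}\notin K_\varepsilon$, then $\varphi(p)-\varphi(w_{i+1})<\varepsilon$. As $\kappa_i\gamma_i=o(\alpha_i)$, in both cases (19) yields, for large $i$,
$$E_{i+1}\le(1-\alpha_i)E_i+2\varepsilon\alpha_i+(1+E_i)e_i .$$
Lemma 2(2) gives $\limsup E_i\le2\varepsilon$, so $E_i\to0$. Now $w_i\to p$ by (3), and $t_i\to p$ by (17) and $\delta_i\to0$. □

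Taking $f=\frac12\|\cdot\|^2$ in Theorem 1 and using Lemma 4, we obtain the following result in Hilbert space.

**Corollary 1** *Let $\mathcal C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$, with metric projection $\mathscr P_{\mathcal C}$. Let $\mathscr F:\mathscr H\to\mathscr H$ be continuous and pseudomonotone, satisfy (2), and have $\mathcal S\ne\emptyset$. Assume (C3), choose the parameters as in Algorithm 1, and let $t_1\in\mathcal C$. Then both sequences*
$$\begin{cases}t_{i+1}=\mathscr P_{\mathcal C}\big(t_i+\gamma_i(w_i-t_i)-\tau_ig_i\big),\\ w_{i+1}=w_i+\gamma_i(t_i-w_i)+\alpha_i(2w_1-w_i-t_i)\end{cases}$$
*converge strongly to $\mathscr P_{\mathcal S}(w_1)$ almost surely.*

## 4 Examples

We give two analytical examples. The first illustrates the scope of Theorem 2, and the second shows that the moment condition is needed.

**Example 1** Let $\mathscr B=L^1[0,1]$ and let $\mathcal C$ be the set of probability densities. Put $f(x)=\int x\log x$ on $\mathcal C$ and $f=+\infty$ elsewhere. This function is lower semicontinuous by Fatou's lemma and $1$-strongly convex by Pinsker's inequality. Bounded densities are dense in $\mathcal C$. So (C1) holds with $u=1$ and $u^*=0$, and
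$$Q(A)=\frac{e^A}{\int_0^1e^A}.$$

Let $\mathscr Fx=a(x)\mathscr Ax$, where $\mathscr A:\mathcal C\to L^\infty$ is bounded, continuous and monotone, and $a:\mathcal C\to[a_0,a_1]\subset(0,\infty)$ is continuous. Such an operator need not be monotone or uniformly continuous. It satisfies (C2)(a). Indeed, $\limsup\langle\mathscr Fx_n,x_n-y\rangle\le0$ implies $\limsup\langle\mathscr Ax_n,x_n-y\rangle\le0$, and monotonicity gives $\limsup\langle\mathscr Ay,x_n-y\rangle\le0$.

Suppose that some solution has finite entropy and that the samples satisfy (C3) with $\nu=1$. By Theorem 2, Algorithm 2 converges in $L^1$, almost surely, to the solution of maximal entropy. This solution may vanish on a set of positive measure.

One admissible noise is $\zeta_i=\epsilon_ir_i$, where the $\epsilon_i$ are independent fair signs and the $r_i$ are the Rademacher functions. Every finite average of these errors has $L^\infty$ norm $1$. So in this example averaging a batch of samples does not reduce the norm of the error at all.

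**Example 2** No method has the convergence property of Theorems 1 and 2 if $q=1$ is allowed in (C3). Let $\mathcal C=[-1,1]$, $\nu=1$ and $\mathscr F_\pm x=x\mp1$. The two problems have the unique solutions $\pm1$.

Let $b_i\in\{0,1\}$ be independent with $\mathbb P(b_i=1)=4^{-i}$, and answer the $i$th query by
$$g_i=t_i\mp4^ib_i.$$
These samples are unbiased, and $\mathbb E[|g_i|\mid\Sigma_i]\le2$. With probability at least $2/3$, all the $b_i$ vanish. On that event any method, run with the same internal randomness on both problems, receives the same answers and produces the same iterates. It cannot converge almost surely to the solution in both problems.

## 5 Conclusions

Under (C1)–(C3), strong convergence to the Bregman projection onto the solution set can be obtained almost surely from one noisy operator value per step, with predetermined parameters and without Lipschitz continuity. For the kernels considered by Wu et al. (2023), one projection per step is enough. With two projections, the result extends to nonsmooth and steep strongly convex kernels in arbitrary Banach spaces. The noise may have infinite variance, but a bounded first moment alone does not suffice. Rates of convergence under error bounds are not addressed here.
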